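# Memorizing Masked Random Contexts: Capacity Lower Bounds and Worst-Case Data Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Input masking reduces overfitting when a language model is trained repeatedly on one corpus. Xu et al. (2026) estimate that it is worth about 1.3 times the data. We ask how large its protection can be when the architecture is arbitrary. We consider $n$ independent examples with uniformly random contexts of length $T$, a fixed alphabet and a fixed mask ratio.

For $C\log n\le T\le n^{c/\log\log n}$, we prove that recalling one random label bit per example from masked contexts takes $\Theta(n\log n)$ bits, against $\Theta(n)$ without masking. In this range, every class of $2^{o(n\log n)}$ models with bounded loss has a vanishing masked generalization gap. If masked context tokens are refilled at random, the worst-case sample complexity of empirical risk minimization over $2^N$ models falls from order $N$ to order $N/\log N$, and no further. For even alphabet sizes, we show that the upper limit on $T$ is optimal up to the constant $c$. The proofs rest on a new covering theorem for masked versions of high-entropy distributions.

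## 1 Introduction

When text is scarce and compute is plentiful, a model sees each example many times and can lower its training loss by memorizing. Xu et al. (2026) counter this with masked-input regularization (MIR), an additional prediction loss on randomly masked inputs. They explain its benefit through a context-specific noise model, in which the part of the input that identifies an example is hidden as one block with constant probability. Even unlimited capacity cannot memorize the resulting loss.

In practice tokens are masked separately, and a long context still identifies its example after half of its tokens are removed. The protection must then come from a limit on capacity. This raises two questions. How many bits does it take to memorize masked examples? How much data does that cost save?

**Finding 1: Masking raises the cost of a memorized bit to order $\log n$.** Without masking, $n$ binary labels can be stored in about $n$ bits, with no record of the contexts (Dietzfelbinger and Pagh, 2008). With masking, the obvious method stores $\Theta(\log n)$ tokens of each context in a table. We prove that no architecture beats this table by more than a constant factor, for uniformly random contexts with $C\log n\le T\le n^{c/\log\log n}$.

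**Finding 2: In the same setting, corrupting the context is worth a logarithmic factor of data in the worst case.** For $n\le N\le n\log n$, the largest masked generalization gap of an $N$-bit architecture is $\Theta(N/(n\log n))$. Occam's razor gives no vanishing bound anywhere in this range. The guarantee from masking therefore improves on the clean one by an unbounded factor, but it disappears at a finite capacity.

**Contributions.** (i) We prove a generalization bound for masked losses that holds for every learner. (ii) We give constructions that match it in the range above and locate the end of that range. (iii) We prove a covering theorem for masked distributions, from which the bound follows.

## 2 Setup: Token-Level Masking and Finite Capacity

### 2.1 Context-Specific Noise with Token-Level Masks

An example is a pair $(X,Z)$. The context-specific component $X$ is uniform on $\mathcal A^T$, where $|\mathcal A|=V\ge2$ and $T\ge2$. The variable $Z=(S,Y)$ holds the generalizable component and the target. It is independent of $X$ and takes at most $n^{1/4}$ values. The training set $\mathcal D$ consists of $n\ge2$ independent examples.

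The masked context $\tilde X$ replaces each token by $*$ independently with probability $r\in(0,1)$. Write
$$s=1-r,\qquad d=\frac{\log n}{\log T}.$$
Logarithms are natural unless a base is shown. All constants are positive and depend only on $V$ and $r$. The values of $c$ and $C$ may change between occurrences.

### 2.2 Architectures and Learners

A model $w$ is represented by its loss $\ell_w(\tilde x,z)\in[0,1]$. This covers zero-one loss and rescaled cross-entropy with bounded logits. Any independent masking of $S$ can be averaged into $\ell_w$. The masked training and population losses are
$$\widehat L(w)=\frac1n\sum_{i=1}^n\mathbb E[\ell_w(\tilde X_i,Z_i)\mid\mathcal D],\qquad L(w)=\mathbb E\,\ell_w(\tilde X,Z).$$
Averaging over all masks corresponds to unlimited epochs.

An *$N$-bit architecture* is any list of at most $2^N$ models, fixed before the data are drawn. A *learner* selects a model $W$ from the list, with no limit on computation. Thus $I(W;\mathcal D)\le N\log2$. The classical Occam bound is
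$$\mathbb E[L(W)-\widehat L(W)]\le\sqrt{N\log 2/(2n)}.\tag{1}$$

In the *memorization task*, $Z=Y$ is a uniform sign and the loss is zero-one, so every model has $L(w)=1/2$. Let $N^\star(n,T)$ be the least $N$ for which some architecture and learner achieve $\mathbb E\widehat L(W)\le0.1$.

## 3 Memorization under Masking

### 3.1 Capacity Bounds

**Theorem 3.1 (Masked generalization).** *There are constants $c_0,C$ such that every learner, with $b=I(W;\mathcal D)/n$, satisfies*
$$\mathbb E[L(W)-\widehat L(W)]\le\frac{Cb}{\log n}+C(1+b)e^{-c_0d}.$$

Fix a sufficiently large constant $C_0$. We call the contexts *short* if
$$C_0\log n\le T\le n^{c_0/\log\log n}.$$
In that case $e^{-c_0d}\le1/\log n$. For large $n$, this range includes $T=(\log n)^2$ and $T=e^{\sqrt{\log n}}$.

**Theorem 3.2 (Cost of memorization).** *Consider the memorization task as $n\to\infty$ with $T\ge C_0\log n$.*

*(a) We have*
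$$c\min\{\log n,\ e^{c_0d}\}\ \le\ \frac{N^\star(n,T)}{n}\ \le\ \Big(\frac r{1-r}+o(1)\Big)\log_2n.$$

*(b) If $V$ is even, then also $N^\star(n,T)/n\le Ce^{Cd}$.*

*(c) For short contexts and $n\le N\le n\log n$, the largest value of $\mathbb E[L(W)-\widehat L(W)]$ over $N$-bit architectures and learners is $\Theta(N/(n\log n))$.*

By (a), $N^\star=\Theta(n\log n)$ for short contexts. By (b), for even $V$ this fails once $T\ge n^{C/\log\log n}$ with $C$ large enough.

**Remark.** Xu et al. draw $r$ uniformly from $[0,1/2]$. The table built for $r=1/2$ also works at all smaller ratios, so $(1+o(1))\,n\log_2n$ bits memorize under this entire schedule. Conversely, suppose $N=o(n\log n)$ and $T=n^{o(1/\log\log n)}$. Applying Theorem 3.1 at each $r>0$ and using dominated convergence shows that the masked term has a vanishing generalization gap.

### 3.2 Theoretical Intuition: Compressing Masked Distributions

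Given $W$, a randomly chosen training context has a law within about $b$ nats of uniform. Overfitting requires this law to remain distinguishable from uniform after masking. If the masked law can be described in $o(n)$ bits, then so can a test that distinguishes it. By (1), such a test cannot tell training data from fresh data. The problem is therefore to describe masked laws concisely.

The natural description is a polynomial of degree $O(b)$. It has $T^{O(b)}$ coefficients and leads only to $b\gtrsim d$. We need a much shorter one.

**Theorem (Informal).** *If a distribution is within $b\ge2$ nats of uniform, its masked version can be described to any fixed accuracy in $e^{O(b)}T^{O(\log b)}$ bits.*

The proof has three steps.

1. Replace the distribution by a Gibbs measure whose energy is a mask-averaged function.
2. Write this measure as a mixture of $e^{O(b)}$ components, each generated by one sweep of a Gibbs sampler.
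3. Describe each sweep one coordinate at a time. The part already decoded determines a low-dimensional space that nearly contains the next logits, so only their coefficients must be stored.

Appendix A gives the formal statement and proof.

## 4 Worst-Case Data Efficiency

Theorem 3.1 concerns losses on masked inputs. To obtain ordinary validation loss, refill each masked position of $X$ with a fresh uniform token and leave $Z$ unchanged. The refilled context has the law of a clean one. We call minimization of the resulting training loss *replacement training*. Random-token replacement is studied empirically by Chen et al. (2026) and Shin and Kim (2026).

**Corollary 4.1 (A logarithmic gain).** *Let $n\to\infty$ with short contexts. Measure expected excess validation loss relative to the best model in the architecture.*

*(a) If $N=o(n\log n)$, replacement training has excess loss $o(1)$ for every $N$-bit architecture.*

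*(b) For some law of $Z$ and some architecture with $N=2n$, clean empirical risk minimization has excess loss $1/4-o(1)$.*

*(c) For the same law and some architecture with $N=O(n\log n)$, replacement training has excess loss $1/4-o(1)$.*

The worst-case sample size thus has threshold of order $N/\log N$ with replacement, and of order $N$ without it.

## 5 Related Work

**Generalization with noisy inputs.** Bounds by description length and mutual information go back to Blumer et al. (1987), Russo and Zou (2016), and Xu and Raginsky (2017). McAllester (2013) and He and Goldfeld (2024) sharpen such bounds under dropout, and Bouyahia et al. (2026) treat augmentation. In our model, the strong data processing inequality for erasures gains a constant factor $1/(1-r)$. Theorem 3.1 gains a factor that grows with $n$.

**Memorization lower bounds.** Brown et al. (2021) and Feldman et al. (2025) show that accuracy on certain clustered tasks forces memorization. Bubeck and Sellke (2021) bound the size of Lipschitz interpolators. The closest problem to ours is identification from noisy queries (Westover and O'Sullivan, 2008; Tuncel, 2009), and our table is a simple identification scheme. Lower bounds for identification use the $\log n$ bits in each answer. Our answers have one bit, and Theorem 3.2(b) shows that they can be much cheaper than the table when contexts are long.

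**Structure of high-entropy measures.** Replacing a density by a maximum-entropy Gibbs measure follows Lee et al. (2015). Eldan (2018) and Austin (2020) decompose measures into mixtures that are close to products in transport distance, and our functional $\mathcal F$ is closely related to the dual total correlation used by Austin. We need total variation accuracy, so our components are not products. Counting eigenvalues through the trace of a power is borrowed from Arora et al. (2010). Subsampling the mixture is soft covering (Wyner, 1975), and turning a cover into tests follows Yatracos (1985).

## 6 Discussion

For short random contexts, token-level masking moves the memorization threshold from order $n$ bits to order $n\log n$ bits. Below that threshold, no architecture can push the masked training loss appreciably below its population value.

The results have several limitations. The constants depend on the alphabet and are not optimized, so they do not predict the measured factor of 1.3. The guarantees are worst-case over architectures and do not control the clean term of MIR. Contexts are uniform and carry no signal, and examples are independent, unlike overlapping prefixes of a document.

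We also leave two constants undetermined: the leading constant in $\Theta(n\log n)$, and the constant multiplying $d$ in the exponent. We conjecture that the table's constant $r/(1-r)$ is optimal when $C_0\log n\le T\le n^{o(1/\log\log n)}$.

## Appendix A: Why Masked Distributions Are Compressible

Let $\Omega=\mathcal A\cup\{*\}$. We use the following notation on $\Omega^T$ and on any subset of its coordinates.

- Under the product measure $\nu_u$, each coordinate is a uniform token with probability $u$ and is $*$ otherwise.
- The kernel $K_a$ keeps each coordinate with probability $a$ and otherwise sets it to $*$. Thus $\nu_uK_a=\nu_{ua}$.
- The kernel $R_\theta$ redraws each coordinate from $\nu_s$ with probability $\theta$.
- The string $x^{j\to a}$ is $x$ with coordinate $j$ set to $a$.

Kernels act on measures from the right and on functions from the left. For measures, $\|\cdot\|$ is the $\ell^1$ norm.

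Put $\mathcal U=[s+r/3,\ s+2r/3]$ and $\omega=\min\{s/V,\ r/3\}$. For $u\in\mathcal U\cup\{s\}$, every one-coordinate probability of $\nu_u$ is at least $\omega$. Define
$$\mathcal F_u(p)=\sum_{j=1}^T\mathbb E_{x\sim p}\,\mathrm{KL}\big(p(\cdot\mid x_{-j})\,\|\,\nu_u\big).$$
Throughout, $\mu$ is a probability measure on $\mathcal A^T$ and $b=\mathrm{KL}(\mu\|\nu_1)$.

**Theorem A.1 (Covering).** *For $B\ge2$ and $0<\varepsilon\le1/2$, there is a set $\mathcal N$ of probability measures on $\Omega^T$ with*
$$\log|\mathcal N|\le\exp\big(CB+C\log T\cdot\log(B/\varepsilon)\big)$$
*such that every $\mu$ has some $\hat m\in\mathcal N$ with $\|\mu K_s-\hat m\|\le C(b/B+\varepsilon)$.*

The proof uses three lemmas.

**Lemma A.2 (Light resampling).** *Let $0<\theta<1$.*

*(a) Draw $x\sim p$ and an independent set $U$ that contains each coordinate with probability at most $\theta$. Let $p'$ be the law of $x$ after $x_U$ is redrawn from $\nu_u$. Then $\|p-p'\|\le\sqrt{2\theta\mathcal F_u(p)}$.*

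*(b) We have $\mathcal F_s(\mu K_s)\le b/r$.*

*(c) Let $G=R_\theta f$ with $|f|\le1$, and let $\operatorname{osc}_jG(z)=\max_{a,a'}|G(z^{j\to a})-G(z^{j\to a'})|$. Then $\sum_j\operatorname{osc}_jG(z)^2\le C/\theta$ for every $z$.*

**Lemma A.3 (Gibbs replacement).** *Let $\beta\ge1$ and $\theta,\varepsilon\in(0,1)$. Fix a grid of at most $C(\beta T)^2/\varepsilon$ points in $\mathcal U$ that comes within $\varepsilon/(\beta T)^2$ of every point of $\mathcal U$. There are a grid point $u$ and a function $f:\Omega^T\to[-1,1]$ such that*
$$p\propto e^{\beta g}\nu_u,\qquad g=K_{s/u}R_\theta f,$$
*satisfies*
$$\|pK_{s/u}R_\theta-\mu K_sR_\theta\|\le b/\beta+C\varepsilon,\qquad\mathcal F_u(p)\le3b/r+C\varepsilon.$$

**Lemma A.4 (Few large singular values).** *Let $u\in\mathcal U$, $K=K_{s/u}$, $k\le T$, $\Lambda\ge1$ and $0<\delta\le1/2$. Let $\pi$ be a measure on $\Omega^k$ of mass at most one with $\pi\le\Lambda\nu_u$. There is a subspace $H\subseteq L^2(\pi)$, depending only on $(\pi,u,\delta)$, with*
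$$\dim H\le C\Lambda^C\delta^{-C\log T}$$
*such that every $\phi:\Omega^k\to\mathbb R$ satisfies*
$$\operatorname{dist}_{L^2(\pi)}(K\phi,H)\le\delta\|\phi\|_{L^2(\pi K+\nu_s)}.$$

### A.1 Proof of Lemma A.2

(a) For fixed $U$, the chain rule writes $\mathrm{KL}(p\,\|\,p_{-U}\otimes\nu_u)$ as a sum of conditional divergences over $j\in U$. By convexity, conditioning on all other coordinates can only increase each term. The average over $U$ is therefore at most $\theta\mathcal F_u(p)$. Pinsker's and Jensen's inequalities give the claim.

(b) Let $X\sim\mu$, and let $U$ contain each coordinate independently with probability $u$. Put $F(u)=\mathbb E\,\mathrm{KL}(\mu_U\|\nu_1)$. Differentiating and using the chain rule gives
$$F'(u)=\sum_j\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_j\mid X_{U\setminus j})\,\|\,\nu_1\big).$$
This is nondecreasing in $u$, again by convexity. Hence $F'(s)\le(F(1)-F(s))/r\le b/r$. Since the mask is independent of $X$, we have $\mathcal F_s(\mu K_s)=sF'(s)$.

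(c) Draw $\zeta\sim R_\theta(z,\cdot)$ and set $f_j(a)=\mathbb E[f(\zeta)\mid\zeta_j=a]-\mathbb Ef(\zeta)$. The coordinates of $\zeta$ are independent, so Bessel's inequality gives $\sum_j\mathbb Ef_j(\zeta_j)^2\le1$. Each value of $\zeta_j$ has probability at least $\theta\omega$, so $\sum_j\max_af_j(a)^2\le1/(\theta\omega)$. Finally,
$$G(z^{j\to a})-G(z^{j\to a'})=(1-\theta)\big(f_j(a)-f_j(a')\big).\qquad\square$$

### A.2 Proof of Lemma A.3

For $u\in\mathcal U$, define
$$\Phi(u)=\min_p\Big\{\mathrm{KL}(p\|\nu_u)+\beta\|\mu K_sR_\theta-pK_{s/u}R_\theta\|\Big\}.$$
Taking $p=\mu K_u$ shows that $0\le\Phi(u)\le b$.

Write the norm as a maximum over test functions $|f|\le1$. The resulting objective is continuous, convex in $p$ and linear in $f$, on compact convex sets. It therefore has a saddle point $(p_u,f_u)$. The measure $p_u$ attains $\Phi(u)$ and minimizes $\mathrm{KL}(p\|\nu_u)-\beta\,\mathbb E_pK_{s/u}R_\theta f_u$. So it has the stated Gibbs form, and its error is at most $b/\beta$.

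**Choosing $u$.** For $v<u$ in $\mathcal U$, the candidate $p_uK_{v/u}$ has the same penalty at level $v$ as $p_u$ has at level $u$. Therefore
$$\Phi(u)-\Phi(v)\ge\mathrm{KL}(p_u\|\nu_u)-\mathrm{KL}(p_uK_{v/u}\|\nu_v)\ge0.\tag{2}$$
Thus $\Phi$ is nondecreasing. Since $\mathcal U$ has length $r/3$, some interior point of differentiability has $\Phi'(u)\le3b/r$.

At this point let $h=dp_u/d\nu_u>0$, and put $\Psi(y,z)=y\log(y/z)-y+z$. To first order in $t$, the kernel $K_{1-t}$ performs each move $x\to x^{j\to*}$ at rate one. Direct differentiation gives
$$-\frac{d}{dt}\mathrm{KL}(p_uK_{1-t}\|\nu_uK_{1-t})\Big|_{t=0}=\sum_j\mathbb E_{x\sim\nu_u}\Psi\big(h(x),h(x^{j\to*})\big).$$
By (2), the left side is at most $u\Phi'(u)\le3b/r$.

Let $\mathbb E_j$ average coordinate $j$ under $\nu_u$. The function $z\mapsto\mathbb E_j\Psi(h,z)$ is minimized at $z=\mathbb E_jh$, and $h(x^{j\to*})$ does not depend on $x_j$. The right side is therefore at least
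$$\sum_j\mathbb E_{\nu_u}\Psi(h,\mathbb E_jh)=\sum_j\mathbb E_{p_u}\log(h/\mathbb E_jh)=\mathcal F_u(p_u).$$

**Rounding $u$.** Keep $f_u$ fixed and move $u$ to a grid point at distance $\eta\le\varepsilon/(\beta T)^2$. Coupling the masks shows that $g$ changes by at most $CT\eta$, as does each row of $K_{s/u}$ in $\ell^1$. Each one-coordinate log-probability of $\nu_u$ changes by at most $C\eta$.

Consequently $\log p$ and each function $\log(h/\mathbb E_jh)$ change pointwise by at most $C\varepsilon/(\beta T)$. The latter $T$ functions are bounded in absolute value by $2\beta$. Both $\mathcal F_u(p)$ and $pK_{s/u}R_\theta$ therefore change by at most $C\varepsilon$. $\square$

### A.3 Proof of Lemma A.4

**Hypercontractivity.** Let $K^*\chi$ be the conditional expectation of $\chi(x)$, for $x\sim\nu_u$, given the output of $K$. We claim that some constant $\kappa\in(0,1)$ satisfies
$$\|K^*\chi\|_{L^{1+a}(\nu_s)}\le\|\chi\|_{L^{1+\kappa a}(\nu_u)}\qquad(0<a\le1).\tag{3}$$
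Such inequalities tensorize by Minkowski's inequality, so it suffices to treat one coordinate.

We may assume $\chi\ge0$ and $\mathbb E\chi=1$, so that $\chi\le1/\omega$. Taylor's formula gives
$$\rho(a):=\mathbb E\chi^{1+a}-1=a(1+a)\,\mathbb E\int_1^\chi(\chi-y)y^{a-1}\,dy\ge0.$$
Comparing integrands yields $\rho(\kappa a)\ge\kappa^2\omega^{1-\kappa}\rho(a)$. Choose $\kappa<1$ with $\kappa^2\omega^{1-\kappa}\ge s/(s+r/3)$, which is at least $s/u$. Conditioning also on whether the coordinate was erased, Jensen's inequality gives
$$\mathbb E(K^*\chi)^{1+a}\le1+(s/u)\rho(a)\le1+\rho(\kappa a).$$
Taking roots proves (3), since $1+a\ge1+\kappa a$.

**Transfer to $\pi$.** Put $\varrho=\pi K+\nu_s$ and $h=d\pi/d\nu_u\le\Lambda$. Let $A:L^2(\varrho)\to L^2(\pi)$ be given by $A\phi=K\phi$. By Jensen's inequality, $A$ is a contraction from $L^q(\varrho)$ to $L^q(\pi)$ for every $q\ge1$. Since $\varrho=(1+K^*h)\nu_s$, the adjoint satisfies
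$$A^*\psi=\frac{K^*(\psi h)}{1+K^*h},\qquad\|A^*\psi\|_{L^q(\varrho)}\le\|K^*(\psi h)\|_{L^q(\nu_s)}.$$
For $P=AA^*$, inequality (3) now gives
$$\|P\psi\|_{L^{1+a}(\pi)}\le\|\psi h\|_{L^{1+\kappa a}(\nu_u)}\le\Lambda^{\kappa a}\|\psi\|_{L^{1+\kappa a}(\pi)}.$$
Iterating with $a=1,\kappa,\dots,\kappa^{t-1}$, we obtain
$$\|P^t\psi\|_{L^2(\pi)}\le\Lambda^{\kappa/(1-\kappa)}\|\psi\|_{L^{1+\kappa^t}(\pi)}.$$

**Counting eigenvalues.** Choose $t\le C\log T$ with $\kappa^t\le1/(2T)$. For $x$ in the support of $\pi$, the function $\psi_x=\mathbf 1_x/\pi(x)$ has $L^{1+\kappa^t}(\pi)$ norm at most $\pi(x)^{-1/(2T)}$. Hence
$$\operatorname{tr}P^{2t}=\sum_x\pi(x)\|P^t\psi_x\|_{L^2(\pi)}^2\le\Lambda^C\sum_x\pi(x)^{1-1/T}\le|\Omega|\Lambda^C,$$
where the last step is Hölder's inequality.

Let $H$ be spanned by the eigenvectors of $P$ with eigenvalue above $\delta^2$. Then $\dim H\le\delta^{-4t}\operatorname{tr}P^{2t}$, and $A$ followed by projection onto $H^\perp$ has norm at most $\delta$. $\square$

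### A.4 Proof of Theorem A.1

We may assume $b\le B$, since otherwise the error bound is trivial. Set
$$\beta=B/\varepsilon,\qquad\theta=\varepsilon^2/B,\qquad\Lambda=e^B/\varepsilon,\qquad\delta=\varepsilon\theta/\beta.$$
Take $u,f,g,p$ from Lemma A.3, and write $K=K_{s/u}$, $G=R_\theta f$ and $\mathcal F=\mathcal F_u(p)\le C(b+\varepsilon)$. Lemma A.2(a,b) and Lemma A.3 give
$$\|\mu K_s-pKR_\theta\|\le C\varepsilon.\tag{4}$$
It remains to describe $p$.

**Step 1: One Gibbs sweep.** Draw $\xi\sim p$ and an independent uniform ordering $\sigma$ of the coordinates. Let $\tau=T-\lfloor\theta T\rfloor$. Starting from $\xi$, redraw coordinates $\sigma(1),\dots,\sigma(\tau)$ in turn, each from its conditional law under $p$ given the current values of the others. Then redraw the remaining coordinates from $\nu_u$. Let $q_J$ be the law of the result given $J=(\xi,\sigma)$.

Given $\sigma$, the current string has law $p$ after each of the first $\tau$ updates. Lemma A.2(a) and the chain rule therefore give
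$$\|\mathbb Eq_J-p\|\le\sqrt{2\theta\mathcal F}\le C\varepsilon,\qquad\mathbb E\,\mathrm{KL}(q_J\|\nu_u)\le\mathcal F.\tag{5}$$

At step $i$, let $y$ list the $i-1$ values already redrawn. Write $(y,a,\xi)$ for the string with these values, with $a$ at $\sigma(i)$, and with $\xi$ elsewhere. The next value has law
$$Q_i(a\mid y)\propto\nu_u(a)e^{\beta\gamma_{i,a}(y)},\qquad\gamma_{i,a}(y)=g(y,a,\xi)-g(y,*,\xi).$$
Since $g=KG$, we have $\gamma_{i,a}=K\phi_{i,a}$, where
$$\phi_{i,a}(\tilde y)=\frac su\,\mathbb E_{\tilde\xi\sim K(\xi,\cdot)}\big[G(\tilde y,a,\tilde\xi)-G(\tilde y,*,\tilde\xi)\big].$$

**Step 2: Encoding a sweep.** We construct measures $\pi_i\le\Lambda\nu_u$ of mass at most one on $\Omega^{i-1}$. The first, $\pi_1$, is the unit mass on the empty string. Let $D\ge1$ be the dimension bound of Lemma A.4.

Given $\pi_i$, take its subspace from that lemma, with an orthonormal basis chosen by a fixed rule. Project each $\gamma_{i,a}$ onto the subspace. The coefficients lie in $[-2,2]$. Round them to multiples of $\varepsilon/(\beta\sqrt{TD})$, and call the resulting function $\hat\gamma_{i,a}$. Then
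$$\|\gamma_{i,a}-\hat\gamma_{i,a}\|^2_{L^2(\pi_i)}\le\delta^2\|\phi_{i,a}\|^2_{L^2(\pi_iK+\nu_s)}+\frac{\varepsilon^2}{\beta^2T}.\tag{6}$$

On the support of $\pi_i$, define $\hat Q_i(a\mid y)\propto\nu_u(a)e^{\beta\hat\gamma_{i,a}(y)}$. Set $\pi_{i+1}(y,a)=\pi_i(y)\hat Q_i(a\mid y)$ if this is at most $\Lambda\nu_u(y,a)$. Otherwise *delete* the prefix $(y,a)$ by giving it mass zero. Finally, put $\hat q_J=\pi_{\tau+1}\otimes\nu_u$.

By induction, $u$, $\sigma$ and the rounded coefficients determine every $\pi_i$, and hence $\hat q_J$. A decoder needs neither $f$ nor $\xi$.

**Step 3: The encoding error.** Condition on $\xi$ and $\sigma(1),\dots,\sigma(i-1)$. These determine $\pi_i$, while $\sigma(i)$ is uniform on the $T-i+1>\theta T$ remaining coordinates.

By Jensen's inequality, $\phi_{i,a}(\tilde y)^2\le\mathbb E_{\tilde\xi}\operatorname{osc}_{\sigma(i)}G(\tilde y,\tilde\xi)^2$. Here the string $(\tilde y,\tilde\xi)$ equals $\tilde\xi$ on all remaining coordinates, so it does not depend on $\sigma(i)$. The measure $\pi_iK+\nu_s$ has mass at most two. Lemma A.2(c) therefore gives
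$$\mathbb E\|\phi_{i,a}\|^2_{L^2(\pi_iK+\nu_s)}\le\frac{C}{\theta^2T}.\tag{7}$$

Let $q^*_J$ be the probability measure that uses $\hat Q_i$ on the support of $\pi_i$, uses $Q_i$ elsewhere, and uses $\nu_u$ after step $\tau$. Its prefix probabilities equal $\pi_i$ on the support of $\pi_i$. Changing each logit by at most $\eta$ costs at most $\eta^2/2$ in KL divergence. The chain rule, (6) and (7) thus yield
$$\mathbb E\,\mathrm{KL}(q_J^*\|q_J)\le\frac{\beta^2}2\sum_{i,a}\mathbb E\|\gamma_{i,a}-\hat\gamma_{i,a}\|^2_{L^2(\pi_i)}\le\frac{C\beta^2\delta^2}{\theta^2}+C\varepsilon^2\le C\varepsilon^2.$$

Let $\mathcal E$ be the set of strings with a deleted prefix, so that $\hat q_J$ is the restriction of $q_J^*$ to the complement of $\mathcal E$. Deleted prefixes define disjoint events, and each is more than $\Lambda$ times as likely under $q_J^*$ as under $\nu_u$. Hence $\nu_u(\mathcal E)\le1/\Lambda$. The Donsker–Varadhan inequality, applied to $B\mathbf 1_{\mathcal E}$, gives
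$$Bq_J(\mathcal E)\le\mathrm{KL}(q_J\|\nu_u)+\log(1+e^B/\Lambda)\le\mathrm{KL}(q_J\|\nu_u)+\varepsilon.$$
Now $\|\hat q_J-q_J\|\le\|q^*_J-q_J\|+q_J(\mathcal E)$. Pinsker's inequality and (5) give
$$\|\mathbb E\hat q_J-p\|\le C(b/B+\varepsilon).$$

**Step 4: Subsampling and counting.** Let $\hat p$ be the average of $M=\lceil\Lambda/\varepsilon^2\rceil$ independent copies of $\hat q_J$. Each copy has mass at most one and density at most $\Lambda$ with respect to $\nu_u$. A variance bound in $L^2(\nu_u)$ gives
$$\mathbb E\|\hat p-\mathbb E\hat q_J\|\le\sqrt{\Lambda/M}\le\varepsilon.$$
Fix a realization with $\|\hat p-p\|\le C(b/B+\varepsilon)$. Let $\hat m$ be $\hat pKR_\theta$ plus the multiple of $\nu_s$ that makes its mass one. The added mass is at most $\|\hat p-p\|$, so by (4) the measure $\hat m$ has the required accuracy.

This measure is specified by a grid point, $M$ orderings and at most $MT|\Omega|D$ rounded coefficients. The set $\mathcal N$ of all measures so specified satisfies
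$$\log|\mathcal N|\le CMTD\log(\beta TD/\varepsilon)\le\exp\big(CB+C\log T\cdot\log(B/\varepsilon)\big).\qquad\square$$

## Appendix B: Proofs of the Capacity Bounds

### B.1 Proof of Theorem 3.1

Set $B=\min\{c_0\log n,\ e^{c_0d}\}$ and $\varepsilon=e^{-c_0d}$. If $B<2$, then $d$ is bounded and the claim holds for large $C$. Otherwise $\varepsilon\le1/2$ and $\log T\cdot\log(B/\varepsilon)\le2c_0\log n$. For small enough $c_0$, Theorem A.1 provides a cover with $\log|\mathcal N|\le n^{1/4}$. We also take $c_0\le(\log2)/4$, so that $n^{-1/4}\le\varepsilon$.

Let $\iota$ be an independent uniform index in $\{1,\dots,n\}$. Let $\mu_{w,z}$ be the law of $X_\iota$ given $W=w$ and $Z_\iota=z$. Independence of $X$ from $Z$, and of the examples from one another, gives
$$\mathbb E\,\mathrm{KL}(\mu_{W,Z_\iota}\|\nu_1)=I(X_\iota;W\mid Z_\iota)\le\frac1n\sum_iI(X_i,Z_i;W)\le b.\tag{8}$$

Write $m_{w,z}=\mu_{w,z}K_s$. Since losses lie in $[0,1]$,
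$$\mathbb E[L(W)-\widehat L(W)]\le\tfrac12\mathbb E\|m_{W,Z_\iota}-\nu_s\|+\tfrac12\mathbb E\|\mathrm{Law}(Z_\iota\mid W)-\mathrm{Law}(Z)\|.$$
The law of $Z_\iota$ given $W$ is the conditional mean of the empirical law of $Z_1,\dots,Z_n$. By Jensen's inequality and Cauchy–Schwarz, the second term is at most $\sqrt{n^{1/4}/n}\le\varepsilon$.

For the first term, choose $\hat m_{w,z}\in\mathcal N$ as in Theorem A.1. Let $A_{w,z}$ be the set where $\hat m_{w,z}>\nu_s$. Dropping subscripts,
$$\tfrac12\|m-\nu_s\|\le\|m-\hat m\|+m(A)-\nu_s(A).$$
By (8), the mean of $\|m-\hat m\|$ is at most $C(b/B+\varepsilon)$. The mean of $m(A)-\nu_s(A)$ equals
$$\mathbb E\,\frac1n\sum_i\Big[K_s\mathbf 1_{A_{W,Z_i}}(X_i)-\nu_s(A_{W,Z_i})\Big].$$

There are at most $|\mathcal N|^{n^{1/4}}\le e^{\sqrt n}$ possible maps $z\mapsto A_{W,z}$. For each fixed map, given the $Z_i$, the summands are independent, centered and confined to intervals of length one. Hoeffding's maximal inequality bounds the last display by $n^{-1/4}\le\varepsilon$.

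The gap is therefore at most $C(b/B+\varepsilon)$, which implies the stated bound. $\square$

### B.2 Proof of Theorem 3.2

**Lower bound in (a).** Memorization requires a gap of at least $0.4$, and $b\le N/n$. If $Ce^{-c_0d}\le0.2$, with $C$ from Theorem 3.1, that theorem gives $N/n\ge c\min\{\log n,e^{c_0d}\}$. Otherwise $d$ is bounded, and (1) gives $N\ge cn$.

**Upper bound in (a).** Let $\eta=(\log n)^{-1/3}$ and $l=\lceil(1+\eta)s^{-1}\log_Vn\rceil\le T$. Store the multiset of pairs consisting of the first $l$ tokens of $X_i$ and the label $Y_i$. This takes
$$\Big\lceil\log_2\binom{2V^l+n-1}{n}\Big\rceil\le\frac{r+\eta}{s}\,n\log_2n+O(n)$$
bits. Answer a query with the label of a stored prefix consistent with it, or with $+1$ if there is none.

By Hoeffding's inequality, at least $(1+\eta/2)\log_Vn$ prefix tokens survive with probability $1-o(1)$. In that case, another example is consistent with the query with probability at most $n^{-\eta/2}=o(1)$. The expected training error is thus $o(1)$.

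**Part (b).** We use a higher-order Hebbian memory (see Krotov and Hopfield, 2016) with one-bit weights. Let $k=\lceil2d\rceil+1$. If $k>s\sqrt T/4$, then $\log n=d\log T\le Ce^{Cd}$, and (a) suffices. Otherwise set $N=\lceil100n(4/s)^k\rceil$. For large $n$,
$$\binom Tk\ge(T/k)^k\ge(4/s)^kn\sqrt T\ge N.$$

Choose $N$ distinct $k$-subsets of the coordinates uniformly at random. Map half of the alphabet to $+1$ and half to $-1$, and let $\chi_U(x)$ be the product of these signs over $U$. For each chosen $U$, store
$$w_U=\operatorname{sign}\sum_iY_i\chi_U(X_i),$$
with ties sent to $+1$. Answer a query by a majority of the votes $w_U\chi_U$, over the chosen sets that contain no masked position.

With probability $1-o(1)$, at least $sT/2$ tokens survive. At least a fraction $(s/4)^k$ of all $k$-sets then survive. The number $N'$ of votes is hypergeometric with mean at least $100n$, so $N'\ge50n$ with probability $1-o(1)$.

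Fix the mask and the chosen sets. For distinct $U$, the vectors $(Y_i\chi_U(X_i))_{i\le n}$ are pairwise independent and uniform on $\{\pm1\}^n$. The signed votes $Y_1w_U\chi_U(X_1)$ are therefore pairwise independent. By symmetry and Khintchine's inequality, each has mean
$$\frac1n\,\mathbb E\Big|\sum_iY_i\chi_U(X_i)\Big|\ge\frac1{\sqrt{3n}}.$$
Chebyshev's inequality bounds the error probability by $3n/N'$. The expected training error is at most $0.06+o(1)$, and some fixed choice of sets attains this bound.

**Part (c).** The upper bound is Theorem 3.1. For the lower bound, store the prefixes and labels of only the first $k$ examples, where $N$ bits allow $cN/\log n\le k\le n$. These examples have error $o(1)$. The answers on all other examples are independent of their labels and have error $1/2$. The gap is $(1/2-o(1))k/n$. $\square$

### B.3 Proof of Corollary 4.1

(a) Let $\ell_w(\tilde x,z)$ be the loss of model $w$ averaged over random refills of $\tilde x$. Then $L(w)$ is its clean validation loss. If $W$ minimizes $\widehat L$, then $\mathbb E\widehat L(W)\le\min_wL(w)$. Theorem 3.1 completes the proof.

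For (b) and (c), let $S$ be a uniform sign, let $Y=S$ with probability $3/4$, and use zero-one loss. The architecture contains the rule that predicts $S$, along with a list of predictors that ignore $S$. The rule has validation error $1/4$, and its training error tends to $1/4$ in probability. Every listed predictor has validation error $1/2$. It suffices to show that, with probability tending to one, some listed predictor has training error $o(1)$.

(b) List $2^{2n}-1$ independent uniformly random functions $\mathcal A^T\to\{\pm1\}$. The training contexts are distinct with probability $1-o(1)$. Each function then fits all labels with probability $2^{-n}$, so one of them does with probability $1-o(1)$. Fix a list by averaging.

(c) List all tables of $n$ labels and $n$ prefixes of length $l=\lfloor C_0\log n\rfloor$, which takes $O(n\log n)$ bits. A table predicts the label of the prefix that agrees with the query in the most positions.

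A refilled training context agrees with its own prefix in each position with probability $s+r/V$. It agrees with any other prefix with probability $1/V$. The difference $s(1-1/V)$ is a positive constant. For large $C_0$, Hoeffding's inequality and a union bound give expected training error $o(1)$. Markov's inequality completes the proof. $\square$
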